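# Quantal response equilibria and the modes of an entropic posterior: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Wolpert's *Statistical prediction of the outcome of a game* says that, under a covariance condition, a joint mixed strategy is a logit Quantal Response Equilibrium (QRE) exactly when it is a local peak of a certain posterior and obeys a cancellation equation. I show that both directions are false as stated, so no proof at full strength exists.

I give a proof, a few lines long, of a corrected equivalence for all finite games and finite rationalities. In it, local peaks become critical points whose Lagrange multipliers are the coefficients of the covariance condition, and covariances are taken under the logit responses. Examples show that none of these three changes can be dropped. I also prove the original statement, with true local maxima, for games sufficiently close to one in which each utility is a nonconstant function of the player's own move alone.

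**Keywords:** Noncooperative Games, Quantal Response Equilibrium, Bayesian Statistics, Maximum Entropy

## 1. Introduction

Suppose we predict the play of a game by maximizing entropy subject to one expected-utility constraint for each player. We can maximize for each player separately, which gives a QRE. Or we can maximize for all players at once, which gives a mode of a Bayesian posterior. This paper concerns when the two predictions agree.

### 1.1 Background

The QRE is due to McKelvey and Palfrey (1995). Its derivation by separate entropy maximizations, in the manner of Jaynes (1957), appears in Wolpert (2004) and Wolpert et al. (2010). Wolpert (2005) introduced the posterior studied here and computed corrections to the QRE as an approximation of its mode.

Theorem 6 of Wolpert (2008) asserts that a covariance condition makes the approximation exact. The only earlier argument for it that I know is the one given there. That argument first derives a closed form for the critical points of a Lagrangian, by differentiating a log partition function twice. It then treats the two implications separately. Wolpert and Bono (2014) develop the framework further, but I have not been able to consult their comparison of it with the QRE.

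### 1.2 Approach of this paper

I write each constraint as an inner product of two vectors: the player's departure from her logit response, and her expected utilities. The product rule then gives two terms. One vanishes by the cancellation equation, and the other is the covariance. Both implications follow from a single identity, with no need for the closed form, the partition function, or monotonicity in the logit exponent.

The Lagrangian and the covariance expression are Wolpert's. The derivative of a logit distribution is standard, and Gemp et al. (2021) use it in a similar calculation for entropy-regularized gains from deviation. What I add is the shorter argument, the counterexamples, and a class of games in which the original statement holds.

Sec. 2 gives the background. Sec. 3 states Wolpert's claim, proves the corrected equivalence, and then treats weakly coupled games. Sec. 4 contains the counterexamples and can be read without Sec. 3.3. Sec. 5 notes two consequences. No result of Wolpert (2008) is assumed.

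### 1.3 Notation

There are $N$ players, with finite move sets $X_i$ and utilities $u^i$. A joint mixed strategy $q=(q_1,\dots,q_N)$ is a point of the product of simplices $\Delta$, and its entropy is $S(q)=-\sum_i q_i\cdot\ln q_i$. For $i\ne j$, define functions on $X_j$ by

$$U^j(x_j)=\mathbb E_q(u^j\mid x_j),\qquad U^j_{x_i}(x_j)=\mathbb E_q(u^j\mid x_j,x_i).$$

Thus $U^j=\sum_{x_i}q_i(x_i)U^j_{x_i}$. For a distribution $p$ on $X_j$, define a function on $X_i$ by

$$C_{ji}[p](x_i)=\mathrm{Cov}_p\big[U^j_{x_i},U^j\big].$$

For functions on $X_i$, I write $f\simeq g$ when $f-g$ is constant. The gradient of a function $F$ along the $i$'th simplex is written $\partial_iF$. It is a function on $X_i$, defined up to $\simeq$. For example, $\partial_iS\simeq-\ln q_i$.

## 2. Mathematical Background

### 2.1 The QRE

Fix finite rationalities $b_i\ge0$. The **logit response** of player $i$ is the distribution $q_i^\dagger\propto e^{b_iU^i}$. A **QRE** is a $q$ with $q=q^\dagger$. Equivalently, it is an interior $q$ with $\ln q_i\simeq b_iU^i$ for all $i$.

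### 2.2 The posterior

Define

$$G_j(q)=(q_j-q_j^\dagger)\cdot U^j,\qquad M=\{q\in\Delta: G_j(q)=0\ \ \forall j\}.$$

Wolpert's posterior is proportional to $e^{\alpha S(q)}$ on $M$ and is zero elsewhere, where I take $\alpha>0$. A **local peak** is a local maximum of $S$ on $M$ that lies in the interior of $\Delta$. A **MAP** is a global maximum of $S$ on $M$.

### 2.3 A property of logit distributions

Let $p\propto e^{bU}$, and let $U$ move with velocity $W$. The quotient rule gives $\dot p=b\,p\,(W-p\cdot W)$, and therefore

$$\dot p\cdot U=b\,\mathrm{Cov}_p[W,U].\tag{1}$$

## 3. The modes of the posterior and the QRE's

### 3.1 The original claim

The cancellation equation, Eq. 16 of Wolpert (2008), is

$$(q_j-q_j^\dagger)\cdot U^j_{x_i}=0\qquad\forall\, i\ne j,\ \forall\, x_i.\tag{2}$$

The covariance condition, for $\mu\in\mathbb R^N$ and $t\in\mathbb R$, is

$$\sum_{j\ne i}\mu_jb_j\,C_{ji}[q_j]=(\mu_i-b_i)U^i+t\qquad\forall\, i.\tag{3}$$

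**Claim 1 (Theorem 6 of Wolpert (2008))** *Suppose $q$ obeys Eq. 3 for some $\mu$ and $t$. Then $q$ is a QRE if and only if it is a local peak and obeys Eq. 2.*

The argument given for Claim 1 makes three identifications:

1. It treats critical points of the Lagrangian as local peaks.
2. In the converse, it uses the coefficients $\mu$ in place of the Lagrange multipliers.
3. In the converse, it uses $C_{ji}[q_j]$ in place of $C_{ji}[q_j^\dagger]$.

Sec. 4 shows that each of these can fail. The next theorem makes one change for each.

### 3.2 The corrected equivalence

**Definition 2** *For $\mu\in\mathbb R^N$, let $\mathscr L_\mu=S+\sum_j\mu_jG_j$. An interior point of $M$ is **$\mu$-critical** if $\partial_i\mathscr L_\mu\simeq0$ there for all $i$.*

**Theorem 3** *In any finite game with finite rationalities, suppose that $q$ and $\mu$ satisfy*

$$\sum_{j\ne i}\mu_jb_j\,C_{ji}[q_j^\dagger]\simeq(\mu_i-b_i)U^i\qquad\forall\, i.\tag{4}$$

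*Then the following are equivalent:*

*i) $q$ is a QRE.*

*ii) $q$ is $\mu$-critical and obeys Eq. 2.*

**Proof** Vary $q_i$ alone. This leaves $U^i$ and $q_i^\dagger$ fixed. For $j\ne i$ it leaves $q_j$ fixed, while $U^j$ is linear in $q_i$ with coefficients $U^j_{x_i}$. So the product rule and Eq. 1 give

$$\partial_iG_i\simeq U^i,\qquad \partial_iG_j\simeq(q_j-q_j^\dagger)\cdot U^j_{x_i}-b_jC_{ji}[q_j^\dagger].\tag{5}$$

Each of (i) and (ii) implies that $q$ is an interior point of $M$ obeying Eq. 2, so we may assume this. The first term of $\partial_iG_j$ then vanishes, and Eq. 4 gives

$$\partial_i\mathscr L_\mu\ \simeq\ -\ln q_i+\mu_iU^i-\sum_{j\ne i}\mu_jb_jC_{ji}[q_j^\dagger]\ \simeq\ b_iU^i-\ln q_i.\tag{6}$$

The left side is constant for every $i$ exactly when $q$ is $\mu$-critical. The right side is constant for every $i$ exactly when $q$ is a QRE. **QED.** ■

At a QRE the two kinds of covariance agree. So, for critical points, the forward implication holds under Wolpert's own hypothesis, and that hypothesis is essentially necessary.

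**Corollary 4** *A QRE is $\mu$-critical if and only if it obeys Eq. 3 with $t$ allowed to depend on $i$.*

**Proof** Put $q=q^\dagger$ and $\ln q_i\simeq b_iU^i$ in the first relation of Eq. 6, which does not use Eq. 4. **QED.** ■

### 3.3 Local peaks in weakly coupled games

When each player's utility is governed mainly by her own move, Claim 1 needs none of the three changes.

**Theorem 5** *Fix finite rationalities $b_i$ and nonconstant functions $v^i:X_i\to\mathbb R$. There is an $\epsilon_0>0$ such that the following holds in every game with*

$$\epsilon=\max_{i,x}|u^i(x)-v^i(x_i)|\le\epsilon_0.$$

*Suppose $q$ obeys Eq. 3 for some $\mu$, with $t$ allowed to depend on $i$. Then $q$ is a QRE if and only if it is a local peak, and in that case it is the unique MAP. In particular, Claim 1 holds in these games.*

**Proof** Let $|\cdot|$ be the maximum norm. All implied constants depend only on the $v^i$ and $b_i$, and $\epsilon_0$ is taken sufficiently small. I use two facts.

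(a) Since $U^i=v^i+O(\epsilon)$ and $v^i$ is nonconstant, $\max U^i-\min U^i$ is bounded away from zero. So for a scalar $a$, the relation $aU^i\simeq O(\delta)$ implies $a=O(\delta)$.

(b) For $j\ne i$ we have $U^j_{x_i}-U^j=O(\epsilon)$. Replacing $U^j_{x_i}$ by this difference changes $C_{ji}[p]$ and the expression for $\partial_iG_j$ in Eq. 5 only by constants. So both are $\simeq O(\epsilon)$.

Applied to Eq. 3, these facts give $|\mu-b|=O(\epsilon|\mu|)$. Hence $\mu=O(1)$.

Suppose first that $q$ is a QRE. Each $G_j$ is smooth in the strategies and utilities jointly, and is affine on $\Delta$ when $\epsilon=0$. So its Hessian along $\Delta$ is $O(\epsilon)$. The Hessian of $S$ is diagonal with entries at most $-1$. Therefore $\mathscr L_\mu$ is strictly concave on $\Delta$. By Corollary 4, $q$ is a critical point of $\mathscr L_\mu$, and so its unique maximizer. Since $\mathscr L_\mu=S$ on $M$, $q$ is the unique MAP and a local peak.

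Now suppose that $q$ is a local peak. If $\sum_ja_j\partial_iG_j\simeq0$ for all $i$, then (a) and (b) give $|a|=O(\epsilon|a|)$, so $a=0$. The constraint gradients are thus independent, and Lagrange's theorem makes $q$ $\lambda$-critical for some $\lambda$:

$$\ln q_i\ \simeq\ \lambda_iU^i+\sum_{j\ne i}\lambda_j\partial_iG_j\ \simeq\ \lambda_iU^i+O(\epsilon|\lambda|).\tag{7}$$

To bound $\lambda$, let $e_i$ be a point mass at a maximizer of $\lambda_iU^i$, and take the inner product of Eq. 7 with $e_i-q_i$. On the left,

$$(e_i-q_i)\cdot\ln q_i\le S(q_i)\le\ln|X_i|.$$

On the right, $G_i(q)=0$ gives

$$(e_i-q_i)\cdot\lambda_iU^i=(e_i-q_i^\dagger)\cdot\lambda_iU^i\ge c|\lambda_i|$$

for a constant $c>0$, by (a) and because the entries of $q_i^\dagger$ are bounded away from zero. Hence $\lambda=O(1)$. Eq. 7 then shows that the entries of $q$ are also bounded away from zero.

Set $d=|q-q^\dagger|$ and $\nu=|\lambda-\mu|$. Subtracting $\ln q_i^\dagger\simeq b_iU^i$ from Eq. 7 and using Eq. 3 gives

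$$\ln\frac{q_i}{q_i^\dagger}\simeq(\lambda_i-\mu_i)U^i+\sum_{j\ne i}(\lambda_j-\mu_j)\partial_iG_j+\sum_{j\ne i}\mu_j\big(\partial_iG_j+b_jC_{ji}[q_j]\big).$$

By Eq. 5, the last bracket is $\simeq(q_j-q_j^\dagger)\cdot U^j_{x_i}+b_j\big(C_{ji}[q_j]-C_{ji}[q_j^\dagger]\big)$. The replacement in (b) shows that this is $\simeq O(\epsilon d)$. Therefore

$$\ln(q_i/q_i^\dagger)\simeq(\lambda_i-\mu_i)U^i+O\big(\epsilon(d+\nu)\big).\tag{8}$$

Take the inner product of Eq. 8 with $q_i-q_i^\dagger$, which annihilates both constants and $U^i$. Since $(r-r')(\ln r-\ln r')\ge(r-r')^2$ for $r,r'\in(0,1]$, we get $d=O(\epsilon(d+\nu))$.

The left side of Eq. 8 is $O(d)$, so (a) now gives $\nu=O(\epsilon(d+\nu))$ as well. For small $\epsilon_0$ these two bounds force $d=\nu=0$, so $q$ is a QRE. Finally, every QRE obeys Eq. 2, which gives Claim 1. **QED.** ■

## 4. Why the claim must be corrected

In this section all $b_i=1$, and $\theta=\operatorname{artanh}\frac12=\frac12\ln3$.

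### 4.1 Both implications fail

The first two examples have three players, with moves $x_i\in\{-1,1\}$ and means $m_i$. If $U^j\simeq z_jx_j$, then

$$G_j=z_j(m_j-\tanh z_j).$$

Write $\sigma(m)$ for the entropy of a move with mean $m$, so that $\sigma'(m)=-\operatorname{artanh}m$.

**Example 1 (A QRE that obeys Eq. 3 and is not a local peak)** Let

$$u^1=1,\qquad u^2=x_2(1+2x_1),\qquad u^3=x_3(1-2x_1).$$

The unique QRE $q$ has $m=(0,\tanh1,\tanh1)$. With $\kappa=\operatorname{sech}^21$, its covariances are

$$C_{21}=\kappa(1+2x_1),\quad C_{31}=\kappa(1-2x_1),\quad C_{23}=C_{32}=\kappa,\quad C_{12}=C_{13}=0.$$

So Eq. 3 holds with $\mu=(1+\kappa,1,1)$ and $t=\kappa$.

Near $q$, the set $M$ is the curve $m_2=\tanh(1+2m_1)$, $m_3=\tanh(1-2m_1)$. Put $h(z)=\sigma(\tanh z)$, so that $h''(z)=(2z\tanh z-1)\operatorname{sech}^2z$. On the curve,

$$S=\sigma(m_1)+h(1+2m_1)+h(1-2m_1).$$

This is even in $m_1$. Since $\frac34<\tanh1<\frac45$, its second derivative at $0$ is

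$$-1+8h''(1)>-1+8\cdot\tfrac12\cdot\tfrac9{25}>0.$$

So the only QRE of the game is a strict local *minimum* of the posterior on $M$.

**Example 2 (A local peak that obeys Eqs. 2 and 3 and is not a QRE)** Let $c=-\frac34\theta^2-\frac12\theta$ and

$$u^1=1,\qquad u^2=x_2\Big[\theta+\big(x_1-\tfrac12\big)-\tfrac43\big(x_3-\tfrac12\big)\Big]+c,\qquad u^3=x_3\Big[\theta-\tfrac43\big(x_2-\tfrac12\big)\Big].$$

Let $q$ have $m=(\frac12,\frac12,\frac12)$. It is not a QRE, because $U^1$ is constant and $q_1$ is not uniform. However, $q_2=q_2^\dagger$, $q_3=q_3^\dagger$ and $u^1$ is constant. So $q\in M$, Eq. 2 holds, and $C_{ji}[q_j]=C_{ji}[q_j^\dagger]$ for all $i\ne j$. We have

$$C_{12}=C_{13}=0,\qquad C_{31}=\tfrac34\theta^2,\qquad C_{32}=-\theta x_2-c=-U^2.$$

Hence Eqs. 3 and 4 both hold, with $\mu=(1+\frac34\theta^2,\,0,\,1)$ and $t=0$.

Near $q$, the constraints are $m_2=\tanh z_2$ and $m_3=\tanh z_3$. They define a curve, which I parameterize by $m_2=\frac12+s$:

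$$m_3=\tanh\big(\theta-\tfrac43s\big)=\tfrac12-s-\tfrac23s^2+O(s^3),$$

$$m_1=\tfrac12+\big[\operatorname{artanh}(\tfrac12+s)-\theta\big]+\tfrac43\big(m_3-\tfrac12\big)=\tfrac12+O(s^3).$$

The last step uses $\operatorname{artanh}(\frac12+s)=\theta+\frac43s+\frac89s^2+O(s^3)$. Since $\sigma(\frac12+\delta)=\sigma(\frac12)-\theta\delta-\frac23\delta^2+O(\delta^3)$, the entropy on the curve is

$$S=S(q)-\tfrac23(2-\theta)s^2+O(s^3).$$

As $\theta<2$, $q$ is a strict local peak.

This peak has Lagrange multipliers. In the coordinates $m$, the gradients at $q$ are

$$\nabla S=-\theta(1,1,1),\qquad\nabla G_2=\theta(-\tfrac34,1,1),\qquad\nabla G_3=\theta(0,1,1).$$

So $q$ is $\lambda$-critical for $\lambda=(0,-\frac43,\frac73)$. Thus the converse in Claim 1 fails even if "local peak" is read as "critical for some multipliers", and with either kind of covariance.

Neither example depends on player 1 being indifferent. Give her a second coordinate $y\in\{-1,1\}$ that does not affect the others, and set $u^1=ay$. Take $a=1$ in Ex. 1 and $a=\theta$ in Ex. 2. Under $q$, let $y$ be independent of $x_1$, with mean $\tanh a$. Now every $U^i$ is nonconstant, and $C_{12}=C_{13}=a^2\operatorname{sech}^2a$.

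Eq. 2 still holds. Eq. 3 holds with $\mu=(1,1,1)$, $t=2\kappa$ in Ex. 1, and with $\mu=(1,0,1)$, $t=\frac34\theta^2$ in Ex. 2. The new constraint fixes the distribution of $y$. Given the marginals, the entropy of $(x_1,y)$ is largest exactly when they are independent. So Ex. 1 still gives a QRE that is not a local peak, and Ex. 2 still gives a strict local peak that is not a QRE.

### 4.2 The choice of covariance matters

The last example shows that Eq. 3 cannot replace Eq. 4 in Theorem 3.

**Example 3** Two players each choose a pair $(y,w)\in\{-1,1\}^2$. Define

$$p^\dagger=\frac{2+y}8,\qquad p=p^\dagger+\frac{yw}{16},\qquad f=w-\mathbb E_p(w\mid y),\qquad k=\ln\frac p{p^\dagger}-p\cdot\ln\frac p{p^\dagger}.$$

The distributions $p$ and $p^\dagger$ have the same $y$-marginal, and both give $w$ mean zero. It follows that

$$p\cdot f=p^\dagger\cdot f=0,\qquad\mathrm{Cov}_p[f,y]=0,\qquad\mathrm{Cov}_{p^\dagger}[f,y]=-\mathbb E_p(yw)=-\tfrac14.$$

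For $\{i,j\}=\{1,2\}$, let $u^j=\theta y_j+\frac4\theta f(x_j)k(x_i)$, and take $q=(p,p)$. Since $p\cdot k=0$, we have $U^j=\theta y_j$ and $q_j^\dagger=p^\dagger$. So $q$ lies in $M$ and obeys Eq. 2, but is not a QRE. Moreover,

$$C_{ji}[p]=\tfrac34\theta^2,\qquad C_{ji}[p^\dagger]=\tfrac34\theta^2-k.$$

The first equality gives Eq. 3 with $\mu=(1,1)$ and $t=\frac34\theta^2$. The second, together with Eq. 5, gives $\partial_i\mathscr L_\mu\simeq-\ln(p/p^\dagger)+k\simeq0$. So $q$ is $\mu$-critical for that same $\mu$.

## 5. Other consequences

Wolpert (2008) deduces from Claim 1 that a QRE is a local peak whenever $\sum_{j\ne i}b_j^2C_{ji}[q_j]$ is constant for each $i$. Ex. 1 refutes this as well. By Corollary 4, that hypothesis says precisely that the QRE is $b$-critical.

More generally, the covariance condition at a QRE is a first-order condition. Using such a QRE as a mode of the posterior, for instance as the center of a Laplace approximation, requires information about curvature too. Theorem 5 supplies it for weakly coupled games. In other games it must be checked separately.

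## References

I. Gemp, R. Savani, M. Lanctot, Y. Bachrach, T. Anthony, R. Everett, A. Tacchetti, T. Eccles, and J. Kramár. Sample-based approximation of Nash in large many-player games via gradient descent. arXiv:2106.01285, 2021.

E. T. Jaynes. Information theory and statistical mechanics. *Physical Review*, 106:620–630, 1957.

R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10:6–38, 1995.

D. H. Wolpert. Information theory: the bridge connecting bounded rational game theory and statistical physics. arXiv:cond-mat/0402508, 2004.

D. H. Wolpert. A predictive theory of games. arXiv:nlin/0512015, 2005.

D. H. Wolpert. Statistical prediction of the outcome of a game. Manuscript, NASA Ames Research Center, c. 2008.

D. H. Wolpert and J. W. Bono. Distribution-valued solution concepts. *Review of Behavioral Economics*, 1(4):381–443, 2014.

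D. H. Wolpert, M. Harré, E. Olbrich, N. Bertschinger, and J. Jost. Hysteresis effects of changing parameters of noncooperative games. arXiv:1010.5749, 2010.
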